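# Differentiating Solutions to Monotone Inclusions with Two Set-Valued Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit differentiation of a strongly monotone inclusion is known to be valid when a single operator is set-valued. We ask what happens when two operators are set-valued and each is known through its resolvent. The linearized optimality system may then be singular, but it still determines a candidate derivative. We find the exact regularity that makes this candidate correct almost everywhere along every curve, for all multipliers and all Clarke Jacobians. In $\mathbb R^n$ it suffices that the resolvents be definable, or piecewise $C^{n-1}$, or $C^{1,\alpha}$ with $\alpha=(n-2)/(n-1)$. Neither threshold can be lowered. For every $\alpha<1$ we also construct a strongly convex problem with $C^{1,\alpha}$ proximal maps whose formal derivative is wrong at every parameter and whose solution is not path differentiable.

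**Keywords.** Maximal monotone operator, resolvent, sum rule, implicit differentiation, conservative Jacobian, Morse–Sard theorem, marginal function.

## 1 Introduction

This paper concerns the parametric inclusion
$$0\in A(x)+B(x)+F_\theta(x),\tag{P}$$
where $A,B:\mathbb R^n\rightrightarrows\mathbb R^n$ are maximal monotone and $F_\theta$ is single-valued and strongly monotone. Bolte, Pauwels and Silveti-Falls [8] treat the case of one set-valued operator and a Lipschitz $F_\theta$. They show that path differentiability of the resolvent and of $F$ passes to the solution $x^\star(\theta)$, and that formal differentiation gives a conservative Jacobian.

Many problems have two nonsmooth terms, each with a computable resolvent, while the resolvent of their sum is unavailable. This is the setting of Douglas–Rachford splitting and ADMM. We ask: *can one differentiate $x^\star$ using the Jacobians of the two resolvents?*

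The difficulty is that strong monotonicity controls $x^\star$ but not the multipliers $u\in A(x^\star)$ and $v\in B(x^\star)$. They may be nonunique, or unique and nowhere differentiable.

**Nonsmooth implicit differentiation.** The conservative implicit function theorem [6] needs an invertible linearized system. The analysis of Douglas–Rachford and ADMM in [9] needs a contraction. For (P), invertibility can fail on open sets of parameters, already for an $\ell^1$ penalty with a sign constraint. Closest in spirit is the work of Pauwels [15] on a first-order formula for value functions. That formula is conservative for definable data and fails in a path differentiable fractal example.

**Variational analysis.** Sensitivity results such as [1, 18] involve one set-valued operator. The usual second-order calculus for sums and compositions relies on a second-order qualification condition [12]. We assume no such condition, and obtain conclusions almost everywhere along curves.

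**Shadows.** If $A$ is a subdifferential and $B$ is the normal cone to a subspace, duality turns our question into the computation of the Hessian of a marginal function $\min_q g(s,q)$. Kiselman [11] proved that plane shadows of $C^{2,1}$ convex bodies in $\mathbb R^3$ have twice differentiable boundaries. Ancona [2] studied marginals of finitely smooth functions, not necessarily convex. He gave an expression for their Hessians and partly described the marginals of $C^2$ functions of two variables. In this special case Theorem 3.7 is a statement of the same kind, and we claim no priority for it there.

**Our approach.** Where the formal derivative is wrong, the multiplier must move much faster than the parameter. Monotonicity confines this motion to $n-1$ dimensions, and arguments of Morse [14] and Bates [4] then bound the exceptional set. For the counterexamples, we force the multiplier to follow an arc of the type discovered by Whitney [20].

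**Main results.** Theorems 3.5, 3.7 and 4.2 give the following thresholds.

| The two resolvents are | Formal differentiation is valid if | It can fail on a whole interval if $n\ge3$ and |
|---|---|---|
| piecewise $C^k$ | $k\ge n-1$ | $k=n-2$ |
| $C^{1,\alpha}$ | $\alpha\ge\frac{n-2}{n-1}$ | $\alpha<\frac{n-2}{n-1}$ |

Definable resolvents suffice in every dimension, and so do $C^{1,1}$ resolvents. Theorem 5.2 shows that no smaller Hölder exponent works in all dimensions, even for convex minimization. It also shows that the regularity theorem of [8] does not extend to two operators with path differentiable resolvents. As a byproduct, for each $\alpha<1$, every strongly convex function on $\mathbb R$ with Lipschitz derivative is the marginal of a *convex* $C^{2,\alpha}$ function.

### 1.1 Organization of the paper

Section 2 gathers the tools. Section 3 proves the positive results, and Section 4 proves their sharpness. Section 5 treats convex minimization, and Section 6 discusses the limits of the results. Two technical lemmas are proved in the appendix.

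## 2 Background

**Notation.** Throughout, $n\ge2$ and $|\cdot|$ is the Euclidean norm. A map is $C^{k,\alpha}$ if its $k$-th derivative is locally $\alpha$-Hölder, and $C^{k,0}=C^k$. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to positive constant factors.

### 2.1 Monotone operators and conservative calculus

The resolvent of a maximal monotone operator is $R_A=(\mathrm{Id}+A)^{-1}$. Thus $u\in A(x)$ if and only if $x=R_A(x+u)$. Also $R_A+R_{A^{-1}}=\mathrm{Id}$.

We write $\mathrm{Jac}^c$ for the Clarke Jacobian. A locally Lipschitz map $f$ is *path differentiable* [7] if, along every absolutely continuous curve $z$ and for almost every $t$, one has $\frac{d}{dt}f(z(t))=V\dot z(t)$ for all $V\in\mathrm{Jac}^c_f(z(t))$. Its Clarke Jacobian is then a singleton almost everywhere.

Every $V\in\mathrm{Jac}^c_{R_A}(z)$ satisfies $|Ve|^2\le\langle Ve,e\rangle$ for all $e$, since this closed convex condition holds at points of differentiability. So $V$ is the resolvent of the maximal monotone linear relation
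$$\mathcal L_V(\xi)=\{\eta:\ \xi=V(\xi+\eta)\}.$$
A sum of two maximal monotone operators is maximal when the relative interiors of their domains meet [16, Corollary 12.44]. Here the domains are subspaces, so $\mathcal L_{V_1}+\mathcal L_{V_2}$ is always maximal monotone.

### 2.2 Two lemmas of Morse–Sard type

Let $T\subset\mathbb R$ and $u:T\to\mathbb R^m$ be arbitrary, with no measurability assumption. For fixed $t\in T$ and $t'\in T\setminus\{t\}$, put
$$h=t'-t,\qquad \Delta u=u(t')-u(t).$$
The symbols $o$ and $O$ refer to $(h,\Delta u)\to0$, with constants that may depend on $t$. They impose nothing at isolated points of the graph of $u$. To *split* $T$ means to partition it into countably many sets and consider each in turn.

The first lemma uses a density argument as in [4].

**Lemma 2.1 (Fast motion is exceptional).** *Let $d\ge1$ be an integer and $m\le d+1$. Assume that at each $t\in T$:*

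1. *$h=o(|\Delta u|)$ if $d=1$, and $h=O(|\Delta u|^d)$ if $d\ge2$;*
2. *if $m=d+1$, there is $e\ne0$ with $\langle e,\Delta u\rangle=o(|\Delta u|)$.*

*Then $T$ is a null set.*

*Proof.* If $m=d+1$, delete from $u$ a coordinate in which $e$ is nonzero. If $m\le d$, pad $u$ with zeros. The resulting $\bar u\in\mathbb R^d$ satisfies $|\Delta u|=O(|\Delta\bar u|)$. Split $T$ according to the deleted coordinate, the constants, and the sizes of the neighborhoods on which the estimates hold. Split again so that the graph of $u$ has small diameter. Then $t=\tau(\bar u(t))$ for a function $\tau$ on a bounded set $S\subset\mathbb R^d$ such that
$$|\tau(z')-\tau(z)|\le C|z'-z|^d.$$

Covering by cubes shows that $\tau$ maps null sets to null sets. It also shows that the points $z$ at which $\tau(z')-\tau(z)=o(|z'-z|^d)$ have null image. This settles $d=1$.

For $d\ge2$, extend $\tau$ to $\bar S$ and let $z$ be a density point of $\bar S$. Fix an integer $K$. Any $z'\in\bar S$ close enough to $z$ is joined to it by $K$ steps in $\bar S$, each of length at most $2|z'-z|/K$. Hence $|\tau(z')-\tau(z)|\le C2^dK^{1-d}|z'-z|^d$. The little-$o$ estimate therefore holds at almost every point of $\bar S$. ∎

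The second lemma is Morse's decomposition [14] with parameters; compare [13]. Call a map *fibered* if it has the form $\Psi(y,z)=(y,\Psi_2(y,z))$.

**Lemma 2.2 (Morse decomposition).** *Let $k\ge0$. Every set $S\subset\mathbb R^N\times\mathbb R^m$ is a countable union of sets $\Psi(S')$ with the following properties.*

1. *$\Psi$ is a fibered $C^1$ map on an open subset of $\mathbb R^N\times\mathbb R^{m'}$ containing $S'$. Either $m'<m$ or $\Psi$ is the identity.*
2. *If $(y,z)\in S'$ and $f$ is a $C^k$ function near $\Psi(y,z)$ that vanishes on $S$, then $f(\Psi(y,z'))=o(|z'-z|^k)$ as $z'\to z$.*

A proof is given in the appendix.

## 3 Solutions to inclusions with two set-valued operators

### 3.1 Assumptions and formal Jacobians

**Assumption 3.1.** The set $\Theta\subset\mathbb R^p$ is open, and $A,B$ are maximal monotone. The map $F:\Theta\times\mathbb R^n\to\mathbb R^n$ is path differentiable, and each $F_\theta$ is $\mu$-strongly monotone for a fixed $\mu>0$. Problem (P) has a solution for every $\theta\in\Theta$.

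Existence is automatic if the relative interiors of the domains of $A$ and $B$ meet. Strong monotonicity gives uniqueness and the estimate
$$\mu|x^\star(\theta)-x^\star(\theta')|\le|F_\theta(x^\star(\theta))-F_{\theta'}(x^\star(\theta))|,$$
so $x^\star$ is locally Lipschitz.

A *multiplier* at $x=x^\star(\theta)$ is a pair $(u,v)$ satisfying
$$x=R_A(x+u),\qquad x=R_B(x+v),\qquad u+v+F_\theta(x)=0.$$
Choose $V_1\in\mathrm{Jac}^c_{R_A}(x+u)$, $V_2\in\mathrm{Jac}^c_{R_B}(x+v)$ and $[W\ Z]\in\mathrm{Jac}^c_F(\theta,x)$. Formal differentiation in a direction $\dot\theta$ gives
$$\xi=V_1(\xi+\eta_1),\qquad \xi=V_2(\xi+\eta_2),\qquad \eta_1+\eta_2+Z\xi+W\dot\theta=0.\tag{1}$$

This system is singular exactly when $\ker V_1\cap\ker V_2\ne\{0\}$. However, $\mathcal L_{V_1}+\mathcal L_{V_2}+Z$ is maximal and strongly monotone. So (1) is always solvable, and all its solutions have the same component $\xi=J\dot\theta$ for some matrix $J$. We call $J$ a *formal Jacobian*. The set $\mathcal J(\theta)$ consists of the formal Jacobians obtained from all multipliers and all choices of matrices.

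**Definition 3.2 (Sum rule).** The pair $(A,B)$ satisfies the *sum rule* if, for every absolutely continuous curve $(x,w)$ in the graph of $A+B$ and almost every $t$,
$$\dot w(t)\in(\mathcal L_{V_1}+\mathcal L_{V_2})(\dot x(t)).\tag{2}$$
This is required for all $u\in A(x(t))$ and $v\in B(x(t))$ with $u+v=w(t)$, and for all $V_1\in\mathrm{Jac}^c_{R_A}(x(t)+u)$ and $V_2\in\mathrm{Jac}^c_{R_B}(x(t)+v)$.

**Lemma 3.3 (The sum rule validates formal differentiation).** *Under Assumption 3.1 and the sum rule, every absolutely continuous curve $\theta(\cdot)$ in $\Theta$ satisfies, for almost every $t$,*
$$\tfrac{d}{dt}x^\star(\theta(t))=J\dot\theta(t)\qquad\text{for all }J\in\mathcal J(\theta(t)).$$
*Moreover, $\mathcal J(\theta)=\{Dx^\star(\theta)\}$ for almost every $\theta$.*

*Proof.* Take $x=x^\star\circ\theta$ and $w=-F(\theta,x)$. Path differentiability gives $\dot w=-W\dot\theta-Z\dot x$ for almost every $t$ and all choices of $[W\ Z]$. By (2), $\xi=\dot x$ then solves (1).

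The graph of $\mathcal J$ is the projection of a relatively closed set, so the exceptional set in the last assertion is Lebesgue measurable. Apply the first assertion to coordinate lines and use Fubini's theorem. ∎

In both proofs below, we fix a curve $(x,w)$ and let $T$ be the set of times at which it is differentiable and (2) fails. For each $t\in T$ we choose $u(t),V_1(t),V_2(t)$ witnessing the failure. We must show that $T$ is null.

Monotonicity of $A$ and $B$ gives $0\le\langle\Delta x,\Delta u\rangle\le\langle\Delta x,\Delta w\rangle=O(h^2)$. Dividing by $h$ yields
$$h=o(|\Delta u|)\quad\Longrightarrow\quad\langle\dot x(t),\Delta u\rangle=o(|\Delta u|).\tag{3}$$
This relation saves one dimension.

### 3.2 Nonsmooth resolvents

**Definition 3.4.** A locally Lipschitz map $R$ is *$C^k$ decomposable* if its graph is a countable union of sets $S$, each contained in the zero set of a $C^k$ map $\Phi$ defined on an open set, such that
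$$\ker D\Phi(z,x)\subset\operatorname{graph}V\qquad\text{for all }(z,x)\in S,\ V\in\mathrm{Jac}^c_R(z).$$

Two standard classes have this property.

- *Piecewise $C^k$ maps* are locally continuous selections of finitely many $C^k$ maps $R^i$. Their Clarke Jacobian lies in the convex hull of the active Jacobians [17, Proposition 4.3.1]. Where the active set is $I$, take $\Phi(z,x)=(R^i(z)-x)_{i\in I}$.
- *Locally Lipschitz definable maps*, including semialgebraic ones, qualify for every $k$. They are $C^k$ on the strata of a $C^k$ stratification, and each Clarke Jacobian agrees with the stratum derivative on the tangent space ([5], [15, Theorem 8]). Take for $\Phi$ local defining equations of the graph over each stratum.

**Theorem 3.5 (Sum rule: nonsmooth case).** *If $R_A$ and $R_B$ are $C^{n-1}$ decomposable, then $(A,B)$ satisfies the sum rule.*

*Proof.* Put $k=n-1$ and $y=(x,w)$. Split $T$ so that the same maps $\Phi_A,\Phi_B$ of Definition 3.4 apply at all its points. Set
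$$\Phi(y,u)=\big(\Phi_A(x+u,x),\ \Phi_B(x+w-u,x)\big).$$
At $(y(t),u(t))$, for $t\in T$, we have $\Phi=0$ and $\partial_y\Phi\,\dot y\notin\operatorname{range}\partial_u\Phi$. Indeed, $D\Phi(\dot y,\eta)=0$ would give $\dot x=V_1(\dot x+\eta)=V_2(\dot x+\dot w-\eta)$, which is (2).

Split $T$ according to the rank $r$ of $\partial_u\Phi$ and a nonzero minor of that size. After localizing and splitting again, the implicit function theorem solves $r$ equations for $r$ coordinates of $u$. The remaining equations form a $C^k$ map $\tilde\Phi(y,\tilde u)$, with $\tilde u\in\mathbb R^{n-r}$. At every $t\in T$,
$$\tilde\Phi=0,\qquad\partial_{\tilde u}\tilde\Phi=0,\qquad\partial_y\tilde\Phi\,\dot y\ne0.$$

Apply Lemma 2.2 with order $k-1$ to $\{(y(t),\tilde u(t)):t\in T\}$. After splitting, write $(y(t),\tilde u(t))=\Psi(y(t),z(t))$, where $(y(t),z(t))\in S'$ and $z(t)\in\mathbb R^m$. Put $f=\tilde\Phi\circ\Psi$. The lemma applies to the entries of $\partial_{\tilde u}\tilde\Phi$, and integration along a segment gives
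$$f(y(t),z')=o(|z'-z(t)|^k).$$
The map $f$ is $C^1$, and $\partial_yf=\partial_y\tilde\Phi$ at the base point. Hence, as $(h,\Delta z)\to0$,
$$0=f(y(t'),z(t'))=h\,\partial_y\tilde\Phi\,\dot y+o(h)+o(|\Delta z|^k).$$
It follows that $h=o(|\Delta z|^{n-1})$. If $m\le n-1$, Lemma 2.1 shows that $T$ is null.

If $m=n$, then $r=0$ and $z=u$. By the form of $\Phi$, the identity $\partial_u\Phi=0$ implies $\partial_w\Phi=0$, so $\dot x\ne0$. Now (3) supplies the second hypothesis of Lemma 2.1. ∎

**Remark 3.6 (Parametrized operators).** Suppose $A$ and $B$ also depend on $\theta$, with jointly $C^n$ decomposable resolvents. Include $\theta$ in $y$ and take $k=n$. The same proof applies and its last paragraph is not needed. Thus the linearized resolvent equations, with their additional $\dot\theta$ terms, hold almost everywhere along every absolutely continuous curve $(\theta,x,w)$ with $w\in(A_\theta+B_\theta)(x)$.

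### 3.3 Smooth resolvents

For smooth resolvents, monotonicity lowers the requirement from $n-1$ derivatives to fewer than two.

**Theorem 3.7 (Sum rule: smooth case).** *If $R_A$ and $R_B$ are $C^{1,\alpha}$ with $\alpha=\frac{n-2}{n-1}$, then $(A,B)$ satisfies the sum rule.*

*Proof.* Fix $t\in T$. Since $\mathcal L_{V_1}+\mathcal L_{V_2}$ is maximal and (2) fails, there are $\xi$ and $\eta_i\in\mathcal L_{V_i}(\xi)$ with
$$\langle\dot x-\xi,\ \dot w-\eta_1-\eta_2\rangle=-\gamma<0.$$
Put $\varepsilon_1=R_A(x+u+h(\xi+\eta_1))-x-h\xi$, and define $\varepsilon_2$ likewise from $B$, $v=w-u$ and $\eta_2$. These remainders are $o(h)$ and $O(|h|^{1+\alpha})$.

The point $(x+h\xi+\varepsilon_1,\ u+h\eta_1-\varepsilon_1)$ lies in the graph of $A$, and similarly for $B$. Comparing with the graph points at time $t'$ gives
$$\langle\Delta x-h\xi-\varepsilon_1,\ \Delta u-h\eta_1+\varepsilon_1\rangle\ge0,$$
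$$\langle\Delta x-h\xi-\varepsilon_2,\ \Delta w-\Delta u-h\eta_2+\varepsilon_2\rangle\ge0.$$
Adding these inequalities, we obtain
$$(\gamma+o(1))h^2\le\langle\varepsilon_2-\varepsilon_1,\Delta u\rangle.$$
Therefore $h=o(|\Delta u|)$. Since $1-\alpha=1/(n-1)$, we also have $h=O(|\Delta u|^{n-1})$.

If $\dot x\ne0$, then (3) gives the second hypothesis of Lemma 2.1. Suppose $\dot x=0$. Then $V_1\ne0$, since otherwise $\mathcal L_{V_1}(0)=\mathbb R^n$ and (2) holds. Differentiability of $R_A$ gives
$$\Delta x=V_1(\Delta x+\Delta u)+o(|\Delta u|).$$
As $\Delta x=o(|\Delta u|)$, we get $V_1\Delta u=o(|\Delta u|)$, and a nonzero row of $V_1$ serves as $e$. Lemma 2.1 with $d=n-1$ concludes the proof. ∎

## 4 Below the thresholds

All our examples use $\mathbb R^n=\mathbb R\times\mathbb R^m$, the line $\ell=\mathbb R\times\{0\}$, and
$$B=N_\ell,\qquad F_\theta(x)=x-(\theta,0),\qquad\theta\in\mathbb R.\tag{4}$$
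Here $N_\ell$ is the normal cone, so $R_B=\operatorname{diag}(1,0)$ is linear. Solving (1) shows that
$$V_1=\operatorname{diag}(\nu,0)\quad\Longrightarrow\quad J=(\nu,0).\tag{5}$$

### 4.1 A field vanishing on a snowflake

Let $1<d<m$. Assouad's generalized Koch curves [3, §4] provide $c:[0,1]\to\mathbb R^m$ with
$$C^{-1}|s-s'|^{1/d}\le|c(s)-c(s')|\le\tfrac12|s-s'|^{1/d}.$$
Extend $c$ to $\mathbb R$ by constants. Let $E$ be its image and $\Gamma$ its graph.

Let $k$ be the integer with $k<d\le k+1$. Apply Whitney's extension theorem [19, Chapter VI] to the function $c(s)\mapsto s$, $s\in[0,1]$, with all derivatives prescribed to be zero. It gives a compactly supported $\tau\in C^{k,d-k}(\mathbb R^m)$ such that
$$\tau(c(s))=s\quad(0\le s\le1),\qquad|\nabla\tau(q)|\lesssim\operatorname{dist}(q,E)^{d-1}.\tag{6}$$
The extension glues constants by a partition of unity on slightly enlarged Whitney cubes. Hence $\tau$ is constant near the center of each small Whitney cube.

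For $j\ge0$, set $r_j=2^{-j}$ and $\delta_j=r_j^d$. Mollifying $c$ at scale $\delta_j$ gives curves $c_j$ with $|c_j-c|\le r_j/2$ and $|c_j^{(i)}|\le C_ir_j\delta_j^{-i}$ for $i\ge1$.

Let $\beta(y)=e^{-1/(|y|-1)}y/|y|$ for $|y|>1$, and $\beta(y)=0$ otherwise. This map is smooth and bounded, with bounded derivatives of every order. For $|y|>1$, its Jacobian is symmetric positive definite with norm $O(1/|y|)$. Given weights $a_j\in(0,1]$, define
$$Q(s,q)=\sum_{j\ge0}a_jr_j^{2d-1}\beta(y_j),\qquad y_j=\frac{q-c_j(s)}{r_j},\qquad M=\partial_qQ.$$

**Lemma 4.1.**

1. *$Q$ is $C^{1,1-1/d}$, and it is $C^\infty$ if $a_j=2^{-j^2}$. Both $Q$ and $DQ$ vanish on $\Gamma$.*
2. *$M$ is positive definite off $\Gamma$. If all $a_j=1$, then $M\succeq C^{-1}|q-c(s)|^{2d-2}\mathrm{Id}$ for $q$ in a bounded set.*
3. *$\langle DQ(\dot s,\dot q),\dot q\rangle\ge\frac12\langle M\dot q,\dot q\rangle-C\dot s^2$ everywhere.*

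*Proof.* The derivatives of order $i$ of the $j$-th term are $O(a_j\delta_j^{2-1/d-i})$. To compare $DQ$ at two points at distance $\delta$, use this bound with $i=2$ when $\delta_j\ge\delta$ and with $i=1$ otherwise. This gives the Hölder estimate, and the same bounds give smoothness for $a_j=2^{-j^2}$. On $\Gamma$ we have $|y_j|\le1/2$, which completes item 1.

Put $\rho=|q-c(s)|$, so that $\big||y_j|-\rho/r_j\big|\le1/2$. We have
$$M=\sum_j a_jr_j^{2d-2}D\beta(y_j).$$
If $\rho>0$, take the first $j$ with $\rho\ge2r_j$. For bounded $q$ it satisfies $3/2\le|y_j|\le C$ and $r_j\asymp\rho$. This term alone proves item 2.

A nonzero $D\beta(y_j)$ requires $r_j<2\rho$ and has norm $O(r_j/\rho)$. Thus $\sum_j\|D\beta(y_j)\|\le C$. By Young's inequality,
$$\langle D\beta(y_j)(\dot q-\dot sc_j'),\dot q\rangle\ge\tfrac12\langle D\beta(y_j)\dot q,\dot q\rangle-\tfrac12\dot s^2|c_j'|^2\|D\beta(y_j)\|.$$
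Multiply by $a_jr_j^{2d-2}$ and sum, using $|c_j'|\lesssim r_j^{1-d}$. This gives item 3. ∎

### 4.2 Both thresholds are sharp

**Theorem 4.2 (Sharpness).** *Let $n\ge3$. There are maximal monotone operators $A$, single-valued on an open domain meeting $\ell$, for which (P) with the data (4) behaves as follows on an open interval of parameters, where $x^\star$ is linear.*

1. *For any prescribed $0<\alpha<\frac{n-2}{n-1}$, the resolvent $R_A$ can be taken $C^{1,\alpha}$, with $\mathcal J(\theta)$ a singleton different from $\{Dx^\star(\theta)\}$.*
2. *The resolvent $R_A$ can be taken piecewise $C^{n-2}$, with $\mathcal J(\theta)\ne\{Dx^\star(\theta)\}$.*

*Proof.* Take $m=n-1$. In each case we construct a locally Lipschitz map $G$ such that, almost everywhere,
$$\langle DG(\dot s,\dot q),(\dot s,\dot q)\rangle\ge\dot s^2+\tfrac14\langle M\dot q,\dot q\rangle.\tag{7}$$
By continuity, the integrated inequality holds on every segment. A segment on which $s$ is constant meets $\Gamma$ at most once, so $G$ is strictly monotone. Hence $A=G^{-1}$ is maximal monotone and single-valued, and its domain is open by invariance of domain. Multipliers are unique, and $R_A=\mathrm{Id}-(\mathrm{Id}+G)^{-1}$.

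*Case 1.* Take $d=1/(1-\alpha)<m$, all $a_j=1$, and
$$G(s,q)=(Ks+\tau(q),\ Q(s,q)).$$
By (6) and Lemma 4.1, $\langle\nabla\tau,\dot q\rangle^2\lesssim\langle M\dot q,\dot q\rangle$. So (7) holds for large $K$. The inverse function theorem shows that $R_A$ is $C^{1,\alpha}$.

For $0<s<1$ and $\theta=(K+2)s$, the solution and multiplier are
$$x^\star=((K+1)s,0),\qquad u=(s,c(s)),\qquad v=(0,-c(s)).$$
The true derivative is $(\frac{K+1}{K+2},0)$. But $DG(u)=\operatorname{diag}(K,0)$, so (5) gives $\mathcal J(\theta)=\{(\frac K{K+1},0)\}$.

*Case 2.* Take $n-2<d<n-1$ and $a_j=2^{-j^2}$. Choose disjoint closed balls outside $E$, on each of which $\tau$ is constant, whose centers accumulate at every point of $E$. When $q$ lies in one of these balls, $M(s,q)$ has a positive lower bound independent of $s$.

Sum sufficiently small bumps supported in the balls. This gives a smooth $\sigma\ge0$, positive at the centers and zero outside the balls, with $\nabla\sigma\nabla\sigma^{\mathsf T}\preceq M$. Set
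$$G(s,q)=\big(Ks+\max\{0,\ \sigma(q)-|s-\tau(q)|\},\ Q(s,q)\big).$$
Almost everywhere, $\partial_sG_1\ge K-1$ and $\nabla_qG_1\in\{0,\nabla\sigma\}$. So (7) holds for large $K$.

The map $G$ is piecewise $C^{n-2}$. Near any point, keep only the pieces that agree with $G$ on open sets accumulating at that point. By (7), the corresponding pieces of $\mathrm{Id}+G$ have invertible Jacobians. Their local inverses show that $R_A$ is piecewise $C^{n-2}$.

For $0<s<1$ and $\theta=(K+1)s$, we have $x^\star=(Ks,0)$ and $u=(s,c(s))$. The true derivative is $(\frac K{K+1},0)$. Take centers $q_i\to c(s)$. The points $(\tau(q_i)-\sigma(q_i)/2,\ q_i)$ converge to $u$. The map $G$ is smooth near each of them, and its Jacobians there converge to $\operatorname{diag}(K+1,0)$. By (5), $(\frac{K+1}{K+2},0)\in\mathcal J(\theta)$. ∎

## 5 Applications to convex optimization and shadows

The operators above are not subdifferentials. For convex minimization we need a rough curve that looks straight at each scale when measured in a suitable norm.

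**Lemma 5.1.** *Let $\frac12\le\alpha<1$, $a=1+\alpha$ and $b=2+\alpha$. There are an integer $m$, a number $\kappa>0$ and a continuous curve $c:\mathbb R\to\mathbb R^m$ with the following property. For all large $L$ there are smooth curves $c_L$ and positive diagonal matrices $D_L$ such that, uniformly on $\mathbb R$:*

1. *$\|D_L\|\le e^L$, and $e^{\kappa H}D_L\preceq D_{L+H}\preceq e^{(b-\kappa)H}D_L$ for $H\ge0$;*
2. *$|D_L(c-c_L)|\le1$;*
3. *$|D_Lc_L'|\asymp e^{aL}$, $\ |D_Lc_L''|\lesssim e^{bL}$ and $|D_Lc_L'''|\lesssim e^{3aL}$.*

The proof is in the appendix.

**Theorem 5.2 (Failure for strongly convex problems).** *For every $\alpha\in(0,1)$ there is $n$ with the following property. Let $\psi:\mathbb R\to\mathbb R$ be any strongly convex function with Lipschitz derivative. Then there is a closed proper convex function $f$ on $\mathbb R^n$ such that:*

1. *$\operatorname{prox}_f$ is $C^{1,\alpha}$;*
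2. *$f(r,0)=\psi(r)$ for all $r$, and $f$ is differentiable at each point of $\ell$;*
3. *for the problem $\min_{x\in\ell}f(x)+\frac12|x-(\theta,0)|^2$, written as (P) with $A=\partial f$ and (4),*
$$x^\star(\theta)=(\operatorname{prox}_\psi\theta,\,0)\qquad\text{and}\qquad\mathcal J(\theta)=\{(1,0)\}\qquad\text{for every }\theta.$$

*Proof.* We may assume $\alpha\ge1/2$. Use Lemma 5.1, put $n=m+1$, and let $\Gamma$ be the graph of $c$. The conjugate $\phi=\psi^*$ is strongly convex with Lipschitz derivative. We construct $g=f^*$.

*Step 1: construction.* Choose $H$ with $e^{\kappa H}=100$. For integers $l\ge0$ put
$$L_l=L_0+lH,\qquad Y_l=e^{-L_l},\qquad h_l=\nu Y_l^b,$$
where $\nu>0$ and $L_0$ will be fixed shortly. Write $c_l,D_l$ for $c_{L_l},D_{L_l}$. Let $\phi_l$ be the mollification of $\phi$ at scale $Y_l^a$ by an even nonnegative kernel. It has the same modulus of strong convexity, and
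$$|\phi_l-\phi|\lesssim Y_l^{2a},\quad|\phi_l'-\phi'|\lesssim Y_l^a,\quad|\phi_l''|\lesssim1,\quad|\phi_l'''|\lesssim Y_l^{-a}.\tag{8}$$

With $N(y)=\sqrt{1+|y|^2}$ and $y_l=D_l(q-c_l(s))$, define
$$T_l(s,q)=\phi_l(s)+h_l\,(N(y_l)-5).$$
Its Hessian in the direction $(\dot s,\dot q)$ equals
$$\big(\phi_l''-h_l\langle\nabla N(y_l),D_lc_l''\rangle\big)\dot s^2+h_l\,\nabla^2N(y_l)\big[D_l(\dot q-\dot sc_l')\big]^2.\tag{9}$$
Since $h_l|D_lc_l''|\lesssim\nu$, we can fix $\nu$, independently of $L_0$, so that the first coefficient is positive. Then each $T_l$ is convex. Since $2a>b$, we can next fix $L_0$ so that $|\phi_l-\phi|\le h_l$ for all $l$.

We combine the $T_l$ by the standard regularized maximum [10, Chapter I, §5]. Let $\zeta_l$ be independent random variables with a common smooth even density supported in $[-1,1]$, and set
$$g=\mathbb E\,\sup_{l\ge0}\,(T_l+h_l\zeta_l).$$
Put $\rho_l=|D_l(q-c(s))|$. Lemma 5.1 gives
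$$h_l(\rho_l-8)\le T_l+h_l\zeta_l-\phi\le h_l(\rho_l-1),$$
$$100\rho_l\le\rho_{l+1}\le e^{bH}\rho_l,\qquad h_{l+1}\rho_{l+1}\le h_l\rho_l/100.$$
Thus $g$ is finite and convex, and $g=\phi$ on $\Gamma$.

At a point off $\Gamma$, let $l$ be the first index with $\rho_l\ge10$. Term $l$ is at least $\phi+h_l\rho_l/5$. Later terms are at most $\phi+h_l\rho_l/100$, and terms of index at most $l-2$ are below $\phi$. So $g>\phi$, and only the indices $l-1$ and $l$ matter near this point.

If $l=0$, then $g=T_0$ locally. Otherwise,
$$g=T_l+h_l\,\chi\Big(\frac{T_{l-1}-T_l}{h_l}\Big),\qquad\chi(r)=\mathbb E\max\{r+e^{bH}\zeta_0,\ \zeta_1\}.\tag{10}$$
The fixed function $\chi$ is smooth and convex, with $0\le\chi'\le1$ and bounded higher derivatives. Hence $g$ is smooth off $\Gamma$.

*Step 2: estimates.* Consider a point off $\Gamma$ with $\rho_0<10$, so that $l\ge1$. Put $Y=Y_l\asymp Y_{l-1}$ and use the norm
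$$\|(\dot s,\dot q)\|_Y=Y^{-a}|\dot s|+Y^{-1}|\dot q|.$$
At this point, $y_{l-1}$ and $y_l$ are bounded. Their first three derivatives are bounded for this norm, by Lemma 5.1 and $b\le2a$. From (8) and (10),
$$g-\phi\asymp Y^b,\qquad\|D(g-\phi)\|_Y+\|D^2g\|_Y+\|D^3g\|_Y\lesssim Y^b,\tag{11}$$
where multilinear forms carry the induced norms.

By (10), $\nabla^2g$ dominates a convex combination of $\nabla^2T_{l-1}$ and $\nabla^2T_l$. Also, $\nabla^2N$ is uniformly positive definite on bounded sets. Hence (9) gives $g_{ss}\gtrsim Y^{b-2a}$. Together with (11), this yields
$$g_{ss}\gtrsim Y^{-\alpha},\qquad|g_{sq}|\lesssim1,\qquad\|g_{qq}\|\lesssim Y^\alpha.\tag{12}$$

Moreover $|\nabla(g-\phi)|\lesssim Y$, and $Y\to0$ as we approach a point of $\Gamma$. The set $\Gamma$ is null, so it can be ignored when computing subdifferentials from limits of gradients. Therefore
$$\partial g(s,c(s))=\{(\phi'(s),0)\}.$$

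*Step 3: the proximal map.* Let $P=\operatorname{prox}_g$. It is smooth outside the closed null set
$$\Sigma=P^{-1}(\Gamma)=\{(s+\phi'(s),c(s)):s\in\mathbb R\},$$
with $DP=(\mathrm{Id}+\nabla^2g\circ P)^{-1}$. We work in the open neighborhood $\Omega=P^{-1}(\{\rho_0<10\})$ of $\Sigma$.

At a point of $\Omega\setminus\Sigma$, let $|e|\le1$ and $(\dot s,\dot q)=DP\,e$. This vector has norm at most one. The first row of $(\mathrm{Id}+\nabla^2g)(\dot s,\dot q)=e$ and (12) give $|\dot s|\lesssim Y^\alpha$. The other rows then give $|\dot q-e_q|\lesssim Y^\alpha$. With $\Pi=\operatorname{diag}(0,\mathrm{Id}_m)$, we obtain
$$\|DP-\Pi\|\lesssim Y^\alpha,\qquad\|DP\,e\|_Y\lesssim Y^{-1}.$$
Differentiating the formula for $DP$ gives
$$\langle D^2P[e,e'],e''\rangle=-D^3g[DP\,e,DP\,e',DP\,e''].$$
So (11) implies $\|D^2P\|\lesssim Y^{b-3}=Y^{\alpha-1}$.

Set $\varrho=((g-\phi)\circ P)^{1/b}$. This continuous function vanishes exactly on $\Sigma$. On $\Omega\setminus\Sigma$ we have $\varrho\asymp Y$ and $|\nabla\varrho|\lesssim Y^{1-b}Y^{b-1}=1$. Thus $\varrho$ is Lipschitz on balls in $\Omega$, and
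$$\|DP-\Pi\|\lesssim\varrho^\alpha,\qquad\|D^2P\|\lesssim\varrho^{\alpha-1}.$$

Extend $DP$ by $\Pi$ on $\Sigma$, and take $z,z'$ in such a ball. If $|z-z'|$ is less than a small fixed multiple of $\varrho(z)$, integrate the second bound. Otherwise $\varrho(z)+\varrho(z')\lesssim|z-z'|$, and we use the first bound. In both cases $\|DP(z)-DP(z')\|\lesssim|z-z'|^\alpha$.

This Hölder field is the almost everywhere derivative of the Lipschitz map $P$. Hence $P$ is $C^{1,\alpha}$ and $DP=\Pi$ on $\Sigma$.

*Step 4: conclusion.* Put $f=g^*$. Then $\operatorname{prox}_f=\mathrm{Id}-P$, which proves item 1.

The minimum of $g(s,\cdot)$ is $\phi(s)$, attained only at $c(s)$. Therefore $f(r,0)=\phi^*(r)=\psi(r)$ and $\partial f(r,0)=\{(s,c(s))\}$, where $s=\psi'(r)$. A convex function is differentiable wherever its subdifferential is a singleton. This proves item 2 and the formula for $x^\star$.

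Finally, the unique multiplier satisfies $x^\star+u=(s+\phi'(s),c(s))\in\Sigma$. So $V_1=\mathrm{Id}-\Pi=\operatorname{diag}(1,0)$, and (5) proves item 3. ∎

Since $\operatorname{prox}_\psi$ is a strict contraction, the formal derivative is never correct. For example, take $\psi(r)=r^2/2$ and the outer objective $x_1^\star(\theta)-\frac34\theta$. Its slope is $-\frac14$, while implicit differentiation returns $+\frac14$ at every parameter.

**Corollary 5.3 (Loss of path differentiability).** *For every $\alpha<1$ there are closed proper convex functions $f_1,f_2$ with $C^{1,\alpha}$ proximal maps, and $\operatorname{dom}f_2\subset\operatorname{int}\operatorname{dom}f_1$, such that $\operatorname{prox}_{f_1+f_2}$ is not path differentiable.*

*Proof.* Let $K$ be a Cantor set of positive measure. Apply Theorem 5.2 with $\psi''=1+\mathbf 1_K$, take $f_1=f$, and let $f_2$ be the indicator function of $\ell$. The derivative of $\operatorname{prox}_\psi$ is $1/2$ on a dense open set and $1/3$ on a set of positive measure. Its Clarke derivative is not a singleton on the latter set. So the restriction of $\operatorname{prox}_{f_1+f_2}$ to $\ell$ is not path differentiable. ∎

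**Corollary 5.4 (Shadows of convex functions).** *For every $\alpha<1$ there is $m$ such that every strongly convex $\varphi:\mathbb R\to\mathbb R$ with Lipschitz derivative can be written $\varphi(s)=\min_q\tilde g(s,q)$, with $\tilde g$ convex and $C^{2,\alpha}$ on $\mathbb R\times\mathbb R^m$.*

*Proof.* After multiplying by a positive constant, assume $\varphi''\le1/2$. Apply Theorem 5.2 to $\psi(r)=\varphi^*(r)-r^2/2$, and let $\tilde g$ be the Moreau envelope of $g$. Its gradient is $\mathrm{Id}-P$. Its marginal is the Moreau envelope of $\phi=\psi^*$, which is $\varphi$. ∎

## 6 Conclusion

With two set-valued operators, a singular linearized system still gives the right derivative once the resolvents are regular enough. This covers all definable data. The required regularity depends on the dimension, and path differentiability alone is insufficient.

**Closedness of the graph.** Lemma 3.3 gives the chain rule required of a conservative Jacobian, but it does not give a closed graph. In general, no conservative Jacobian need exist.

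To see this, let $\sigma$ be smooth with $|\sigma''|\le1$, vanishing on a Cantor set $K$ of positive measure and having a simple zero in each bounded gap. The epigraphs of $s^2\pm\sigma(s)$ have piecewise $C^\infty$ projections. Put $z(s)=(s,s^2)+(2s,-1)$. The projection onto the intersection is constant near $z(s)$ at each simple zero, so its Clarke Jacobian at $z(s)$ contains $0$ for all $s\in K$. Yet it maps $z(s)$ to $(s,s^2)$ for $s\in K$, so it is not path differentiable.

**Remaining questions.** For subdifferentials we have found the optimal exponent that is independent of the dimension, but not the optimal exponent in each dimension. We also leave open the analogue of Theorem 3.7 when $A$ and $B$ depend on $\theta$.

## Appendix

*Proof of Lemma 2.2.* We use induction on $k+m$. The identity works when $k=0$ or $m=0$. Otherwise, let $S^*$ be the set of points $(y,u)\in S$ at which every $C^k$ germ $f$ vanishing on $S$ has $\partial_uf=0$.

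Decompose $S^*$ using the case $(k-1,m)$. If $f$ vanishes on $S$, then $\partial_uf$ vanishes on $S^*$. Hence $\partial_uf(\Psi(y,z'))=o(|z'-z|^{k-1})$, and integration along $[z,z']$ gives the required estimate.

Near each point of $S\setminus S^*$, the implicit function theorem places $S$ in the image of a fibered $C^k$ map $\Xi$ with $m-1$ fiber variables. Countably many such neighborhoods suffice. Apply the case $(k,m-1)$ to each $\Xi^{-1}(S)$ and compose with $\Xi$. ∎

*Proof of Lemma 5.1.* We use a lacunary sum of circles, with coordinates reused cyclically as in Assouad's embedding [3].

Choose $\lambda>1$ such that $\varepsilon=1-\alpha\lambda^2>0$. Then $\varepsilon<1/2<2/b$. Choose an integer $N$ with $\Lambda=\lambda^N>\lambda^2/\varepsilon$. Let $\omega$ be piecewise affine through the points
$$(2/b,\ \varepsilon),\qquad(\lambda,\ a\lambda-1+\varepsilon),\qquad(\lambda^2,\ \lambda^2),\qquad(2\Lambda/b,\ \Lambda\varepsilon),$$
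and extend it to $(0,\infty)$ by $\omega(\Lambda r)=\Lambda\omega(r)$.

The three slopes lie in $(a,b)$, $\{a\}$ and $(0,1)$, respectively. They therefore lie in $[\kappa,b-\kappa]$ for some $\kappa>0$. Inspection of the nodes gives $\omega(r)\le r$. For $r\ge2/b$ we also have
$$\omega(r)\le ar-1+\varepsilon,\qquad\omega(r)\le br-2+\varepsilon.\tag{13}$$
The first inequality holds at $2/b$, is an equality on $[\lambda,\lambda^2]$, and follows from $\omega(r)\le r$ for $r\ge\lambda^2$. The second follows from the bound on the slopes.

Identify $\mathbb R^m$ with $\mathbb C^N$, with basis vectors $e_j$ indexed modulo $N$. Put $t_j=\lambda^j$ and
$$c(s)=\frac1{2N}\sum_{j\ge j_0}e^{-\varepsilon t_j}\exp(\mathrm i\,e^{t_j}s)\,e_j,\qquad D_Le_j=\exp\big(t_j\,\omega(L/t_j)\big)e_j.$$
The scaling of $\omega$ makes $D_L$ well defined. The bound $\omega(r)\le r$ and the bounds on the slopes give item 1.

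Let $c_L$ retain the terms with $L/t_j\ge2/b$. After multiplication by $D_L$, the $k$-th derivative of term $j$ has norm
$$\frac1{2N}\exp\big(t_j(\omega(L/t_j)-\varepsilon+k)\big).\tag{14}$$
Take $j_0$ large. Then replacing $j$ by $j+N$ divides (14) by at least $4$ when $k=0$, and multiplies it by at least $4$ when $k\ge1$.

An omitted term has $\omega(L/t_j)\le\varepsilon$, so summing (14) with $k=0$ proves item 2.

For $k\ge1$, the last retained term dominates in each coordinate. Thus (13) gives the upper bounds in item 3 for $k=1,2$. For $k=3$, use $bL+t_j\le\frac32bL\le3aL$.

Finally, for large $L$ some $j\ge j_0$ has $L/t_j\in[\lambda,\lambda^2]$. It is the last retained index in its coordinate, because $\lambda^2/\Lambda<2/b$. For this index and $k=1$, the quantity (14) equals $e^{aL}/(2N)$. This gives the lower bound. ∎
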